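# A short proof of the convergence rates of additive partial smoothing splines with diverging parametric dimension

Claude

*Autonomous unpublished manuscript*

**Summary**

This paper gives a short, self-contained proof of the convergence rates that Du, Cheng and Liang (2012) obtained for additive partial smoothing splines. The model has a fixed number of pairwise independent nonparametric covariates and $p_n=o(n^{1/2})$ bounded linear covariates, subject to eigenvalue and smoothness conditions that hold uniformly in $n$. The proof consists of one variance calculation and two substitutions into the normal equations. It uses no smoothing matrix, entropy bound or empirical process theorem. The errors need only have conditional mean zero and bounded conditional variance, and the factor $p_n^2$ in the original nonparametric rate is removed.

KEY WORDS: Additive models; Convergence rates; Diverging dimension; Normal equations; Partial smoothing splines.

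Short Title: Rates for additive partial splines

## 1 Introduction

Partial smoothing splines estimate linear and nonlinear covariate effects together by penalized least squares. A basic question is whether one smoothing parameter can serve both parts of the model. Heckman (1986) obtained the parametric rate for a fixed number of linear coefficients in the presence of one smooth function. Mammen and van de Geer (1997) used empirical process theory to treat quasi-likelihood models with dependence between the two groups of covariates.

Du, Cheng and Liang (2012), hereafter DCL, allowed several additive components and a diverging number of coefficients. Their Proposition 2.1 gives a rate for each part, by two separate arguments. The parametric rate comes from five estimates involving the smoothing matrix, which rest on orders for its traces that are stated without proof. The nonparametric rate comes from sup-norm bounds, the entropy estimate of Birman and Solomjak (1967), and two empirical process theorems in Mammen and van de Geer (1997).

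Later work on related estimators uses comparable tools. Cheng et al. (2015) studied one nonparametric component with nonrandom design points, again through smoothing matrices and empirical processes. Müller and van de Geer (2015) and Yu et al. (2019) added a LASSO penalty and allowed more coefficients than observations, under Gaussian or sub-Gaussian errors. The bounds of Yu et al. (2019), like ours, are the larger of a parametric and a nonparametric rate. Both of these papers rely on entropy and concentration inequalities. Mourtada and Rosasco (2022) gave an elementary analysis of ridge regression, but it concerns prediction error and does not isolate a faster parametric rate.

In this article we prove both rates of DCL by a single argument, with the following features: (i) its only tools are the sine series, orthogonal projection, and the Cauchy–Schwarz and Markov inequalities; (ii) it needs neither exponential tails for the errors nor a density for the covariates; and (iii) it removes a factor $p_n^2$ from the nonparametric rate, so that the function estimates are consistent throughout the range $p_n=o(n^{1/2})$.

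Several ingredients are borrowed. Perturbing the estimate along the residual of the linear covariates is the device of Mammen and van de Geer (1997). The matching orthogonal decomposition is also used by Müller and van de Geer (2015) and Yu et al. (2019). Bounding random sums by second moments in a norm that contains the penalty follows Eggermont and LaRiccia (2009). See also Caponnetto and De Vito (2007) and, for such norms in partially linear models, Cheng and Shang (2015). Splitting a series into a head and a tail is familiar from Mendelson (2002). The simplification comes from proving the random sum bound for vector multipliers and an arbitrary design distribution. In that form it controls the noise, the interaction between the two parts of the model, and the passage from the empirical norm to the population norm.

Section 2 states the result and compares its conditions with those of DCL. Section 3 comments on its scope. The Appendix contains the complete proof.

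## 2 Method

Let $(\boldsymbol t_i,\mathbf x_i,y_i)$, $i=1,\ldots,n$, be independent copies of $(\mathbf T,\mathbf x,y)$, where $\mathbf T\in[0,1]^q$, $\mathbf x\in\mathbb R^p$ and

$$
y=\mathbf x'\boldsymbol\beta_0+f_0(\mathbf T)+\epsilon,\qquad f_0(\boldsymbol t)=\sum_{k=1}^q f_{0k}(t_k). \tag{2.1}
$$

Each $f_{0k}$ lies in the Sobolev space $W^m[0,1]$ of integer order $m\ge1$. The dimension $p=p_n\geq 1$ may grow with $n$, while $q$, $m$, $f_0$ and the distribution of $\mathbf T$ are fixed.

Let $\mathcal F$ be the space of all additive functions $f(\boldsymbol t)=\sum_k f_k(t_k)$ with $f_k\in W^m[0,1]$. For $f,g\in\mathcal F$, put

$$
J(f,g)=\sum_{k=1}^q\int_0^1 f_k^{(m)}(t)\,g_k^{(m)}(t)\,dt,\qquad J(f)^2=J(f,f),\qquad \|f\|_2^2=Ef(\mathbf T)^2 .
$$

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The relation $a_n\sim b_n$ means that $a_n/b_n$ stays bounded away from zero and infinity.

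### 2.1 Convergence Rates of Additive Partial Smoothing Splines

The estimate under study is

$$
(\widetilde{\boldsymbol\beta},\widetilde f)\in\mathop{\arg\min}_{\boldsymbol\beta\in\mathbb R^p,\ f\in\mathcal F}\left\{\frac1n\sum_{i=1}^n\big(y_i-\mathbf x_i'\boldsymbol\beta-f(\boldsymbol t_i)\big)^2+\lambda J(f)^2\right\}. \tag{2.2}
$$

Additive components are determined only up to constants, so we write $\widetilde f=\widetilde\mu+\sum_k\widetilde f_k$, where $\widetilde\mu$ is a constant and each $\widetilde f_k$ has mean zero under the distribution of $T_k$. One may instead minimize over the mean zero functions in $\mathcal F$, so that $\widetilde\mu=0$. The statement and proof below apply to both versions without change.

**PROPOSITION 2.1.** *Assume Conditions (R1)–(R5) of the Appendix, and let $\lambda\sim n^{-2m/(2m+1)}$ and $p_n=o(n^{1/2})$. Then any solution of (2.2) satisfies*

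$$
\|\widetilde{\boldsymbol\beta}-\boldsymbol\beta_0\|=O_P\big(\sqrt{p_n/n}\big) \tag{2.3}
$$

*and, for $1\le k\le q$,*

$$
\|\widetilde f_k-f_{0k}\|_2=O_P\big(\sqrt{p_n/n}\vee n^{-m/(2m+1)}\big). \tag{2.4}
$$

*In particular, every $\widetilde f_k$ is consistent.*

DCL state (2.3), and (2.4) with $n^{-m/(2m+1)}p_n^2$ in place of $n^{-m/(2m+1)}$. They deduce consistency when $p_n=o(n^{m/(4m+2)})$. All three conclusions are contained in Proposition 2.1.

### 2.2 Miscellaneous Issues

#### 2.2.1 Comparison of the conditions

Conditions (R1)–(R5) follow from Conditions (C1)–(C6) of DCL, once three conventions implicit in that paper are spelled out.

First, the independence of $\epsilon$ in (C1) refers to all the covariates, although only $\mathbf x$ is named. Otherwise $\epsilon=T_1-ET_1$ would be admissible and $f_{01}$ would not be identifiable. Second, DCL take $[0,1]$ as the range of each linear covariate for convenience and also require $E\mathbf x=0$. We read this as saying that the coordinates are centered and uniformly bounded. Third, since the dimension grows, the nonsingularity in (C4) and the finiteness in (C5) are understood uniformly in $n$. For (C5), a common bound for the individual coordinates is enough.

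With these conventions, (C1) implies (R1), and (C4), (C5) and (C6) give (R3), (R4) and (R5). Condition (C3) bounds the eigenvalues of $n^{-1}\sum_i\mathbf x_i\mathbf x_i'$. This yields the eigenvalue bound in (R2), because $E\|n^{-1}\sum_i\mathbf x_i\mathbf x_i'-E\mathbf x\mathbf x'\|^2=O(p_n^2/n)\to0$. Condition (C2) and the tail bound in (C1) are not needed.

#### 2.2.2 Choice of norm and centering

The norm and centering in (2.4) refer to the design distribution, as they do in the last step of DCL's proof. If $T_k$ has a density bounded away from zero on $[0,1]$, then (2.4) also holds in the Lebesgue $L_2$-norm. It continues to hold in that norm when $\widetilde f_k$ and $f_{0k}$ are recentered to integrate to zero, since subtracting the integral of a function cannot increase its Lebesgue $L_2$-norm.

## 3 Discussion

The argument is short because the two parts of the model almost decouple once the additive projection of $\mathbf x$ is moved into the nonparametric part. The error in $\widetilde{\boldsymbol\beta}$ then feeds back into itself through the function estimate only with a factor $O_P(\lambda p_n)$, which tends to zero. No preliminary consistency or sup-norm bound is therefore required.

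Working with second moments gives bounds in probability, as in DCL, but not exponential tail bounds. The result also concerns only the estimate (2.2), which DCL use to initialize their variable selection procedure. We make no claim about the selection step.

## Appendix

We list the conditions, prove one lemma, and then derive Proposition 2.1.

Write $P_n$ for the sample average and $P$ for the expectation over a new observation, with any estimated quantities held fixed. The letters $c$ and $C$ denote positive constants independent of $n$, and $\lambda_{\min}$ and $\lambda_{\max}$ denote extreme eigenvalues. For $g\in\mathcal F$, define

$$
\|g\|_\lambda^2=\|g\|_2^2+\lambda J(g)^2 .
$$

### A.1 Conditions and A Lemma

Let $\mathbf h(\boldsymbol t)=\sum_{k=1}^qE(\mathbf x\mid T_k=t_k)$, with coordinates $h_1,\ldots,h_p$, and let $\mathbf u=\mathbf x-\mathbf h(\mathbf T)$. The conditions are:

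(R1) $E(\epsilon\mid\mathbf x,\mathbf T)=0$ and $E(\epsilon^2\mid\mathbf x,\mathbf T)\le C$;

(R2) $E\mathbf x=0$, $\max_j|x_j|\le C$ and $\lambda_{\max}(E\mathbf x\mathbf x')\le C$;

(R3) $\Sigma=E\mathbf u\mathbf u'$ satisfies $\lambda_{\min}(\Sigma)\ge c$;

(R4) each $h_j$ belongs to $\mathcal F$, and $\sum_{j=1}^pJ(h_j)^2\le Cp$;

(R5) $T_1,\ldots,T_q$ are pairwise independent, and $Ef_{0k}(T_k)=0$ for every $k$.

The lemma uses none of these conditions and holds for any fixed distribution of $\mathbf T$ on $[0,1]^q$. Its $O_P$ factors do not depend on $g$, so it may be applied to a function chosen from the data.

**LEMMA A.1.** *Let $\lambda\sim n^{-2m/(2m+1)}$.*

*(i) Let $(\boldsymbol\xi_i,\boldsymbol t_i)$ be independent copies of $(\boldsymbol\xi,\mathbf T)$, where $\boldsymbol\xi$ has finitely or countably many coordinates and $E(\|\boldsymbol\xi\|^2\mid\mathbf T)\le v$ for a nonrandom $v=v_n$. Then*

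$$
\|(P_n-P)(\boldsymbol\xi g)\|\le O_P(\sqrt{v\lambda})\,\|g\|_\lambda\qquad\text{for all }g\in\mathcal F. \tag{A.1}
$$

*(ii) With probability tending to one,*

$$
\|g\|_\lambda^2\le O_P(1)\,\{P_ng^2+\lambda J(g)^2\}\qquad\text{for all }g\in\mathcal F. \tag{A.2}
$$

*Proof of Lemma A.1.* For $j\ge1$ and $1\le k\le q$, let

$$
\psi_{jk}(\boldsymbol t)=\sqrt2\,(\pi j)^{-m}\sin(\pi jt_k-m\pi/2).
$$

Then $|\psi_{jk}|\le j^{-m}$, and the $m$th derivatives $\sqrt2\sin(\pi jt_k)$, $j\geq 1$, form an orthonormal basis of $L_2[0,1]$. Expand each $g_k^{(m)}$ in this basis and integrate $m$ times. This expresses $g$ as an additive polynomial of degree less than $m$ plus a uniformly convergent series $\sum_{j,k}a_{jk}\psi_{jk}$, where $\sum_{j,k}a_{jk}^2=J(g)^2$.

Regard all these functions as continuous functions on the support $S$ of $\mathbf T$, which almost surely contains every $\boldsymbol t_i$. Given an integer $N\ge0$, consider the span of the additive polynomials of degree less than $m$ and the $\psi_{jk}$ with $j\le N$. Let $e_1,\ldots,e_d$ be an $L_2(P)$-orthonormal basis of this span, so that $d\le q(m+N)$. The orthogonal projection $\Pi\phi=\sum_lP(\phi e_l)e_l$ is continuous in the sup-norm on $S$. Put $r_{jk}=\psi_{jk}-\Pi\psi_{jk}$. Applying $I-\Pi$ to the expansion of $g$ gives, uniformly on $S$,

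$$
g=\sum_{l\le d}b_le_l+\sum_{j>N,\,k}a_{jk}r_{jk},\qquad \sum_{l\le d}b_l^2\le\|g\|_2^2,\qquad\|r_{jk}\|_2\le j^{-m}. \tag{A.3}
$$

To prove (A.1), take $N=\lceil\lambda^{-1/(2m)}\rceil$, so that $N^{-2m}\le\lambda$ and $N/n=O(\lambda)$. By (A.3) and the Cauchy–Schwarz inequality, $\|(P_n-P)(\boldsymbol\xi g)\|\le Z\|g\|_\lambda$, where

$$
Z^2=\sum_{l\le d}\|(P_n-P)(\boldsymbol\xi e_l)\|^2+\frac1\lambda\sum_{j>N,\,k}\|(P_n-P)(\boldsymbol\xi r_{jk})\|^2
$$

does not involve $g$. For a fixed function $\phi$, the variance formula for a sample mean gives $E\|(P_n-P)(\boldsymbol\xi\phi)\|^2\le v\|\phi\|_2^2/n$. Since $\sum_{j>N}j^{-2m}\le N^{1-2m}\le N\lambda$, we obtain

$$
EZ^2\le\frac vn\{q(m+N)+qN\}=O(v\lambda).
$$

Markov's inequality yields (A.1).

To prove (A.2), take $N=0$. Then (A.3) reads $g=\boldsymbol\gamma'\Psi$, where $\Psi$ lists all the $e_l$ and $r_{jk}$, and $\|\boldsymbol\gamma\|\le\|g\|_2+J(g)$. The projection $\Pi$ now does not depend on $n$, so $\sup_S|r_{jk}|\le Cj^{-m}$ and hence $\sup_S\|\Psi\|\le C$. Applying (A.1) with $\boldsymbol\xi=\Psi(\mathbf T)$ gives

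$$
|(P_n-P)g^2|=|\boldsymbol\gamma'(P_n-P)(\Psi g)|\le W\sqrt\lambda\,\{\|g\|_2+J(g)\}\,\|g\|_\lambda,
$$

where $W=O_P(1)$ does not depend on $g$. With $Q=\{P_ng^2+\lambda J(g)^2\}^{1/2}$, it follows that

$$
\|g\|_\lambda^2\le Q^2+W\sqrt\lambda\,\|g\|_\lambda^2+WQ\|g\|_\lambda\le(1+W^2)Q^2+\big(W\sqrt\lambda+\tfrac14\big)\|g\|_\lambda^2 .
$$

The event $W\sqrt\lambda\le1/4$ has probability tending to one, and on it $\|g\|_\lambda^2\le2(1+W^2)Q^2$. □

### A.2 Proof of Proposition 2.1

Inequalities involving $O_P$ are understood to hold with probability tending to one.

Pairwise independence and $E\mathbf x=0$ give $E(\mathbf u\mid T_k)=0$ for each $k$. Hence $P(\mathbf ug)=0$ for every $g\in\mathcal F$. Also $P(\epsilon g)=0$ by (R1), and $\|\mathbf u\|^2\le Cp$ by (R2). Taking $\boldsymbol\xi=\epsilon$ and $\boldsymbol\xi=\mathbf u$ in (A.1), we get, for all $g\in\mathcal F$,

$$
|P_n(\epsilon g)|\le O_P(\sqrt\lambda)\|g\|_\lambda,\qquad\|P_n(\mathbf ug)\|\le O_P(\sqrt{p\lambda})\|g\|_\lambda. \tag{A.4}
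$$

Let $\Sigma_n=P_n(\mathbf u\mathbf u')$. We have $E\|P_n(\mathbf u\epsilon)\|^2\le Cp/n$ and $E\|\Sigma_n-\Sigma\|^2\le Cp^2/n\to0$. Together with (R3), these give

$$
\|P_n(\mathbf u\epsilon)\|=O_P(\sqrt{p/n}),\qquad \Pr\{\lambda_{\min}(\Sigma_n)\ge c/2\}\to1. \tag{A.5}
$$

Now set

$$
\boldsymbol\delta=\widetilde{\boldsymbol\beta}-\boldsymbol\beta_0,\qquad g=\widetilde f-f_0+\mathbf h'\boldsymbol\delta,\qquad D=1+\sqrt p\,\|\boldsymbol\delta\|.
$$

By (R4), $g\in\mathcal F$ and $J(f_0-\mathbf h'\boldsymbol\delta)\le CD$. The residual $y-\mathbf x'\widetilde{\boldsymbol\beta}-\widetilde f$ equals $\epsilon-\mathbf u'\boldsymbol\delta-g$. Differentiating the criterion (2.2) at its minimizer in a direction $(\mathbf b,\phi)$ therefore gives the normal equation

$$
P_n\{(\epsilon-\mathbf u'\boldsymbol\delta-g)(\mathbf x'\mathbf b+\phi)\}=\lambda J(\widetilde f,\phi). \tag{A.6}
$$

We use it twice. Both choices remain admissible when (2.2) is restricted to mean zero functions, because $f_0$ and $\mathbf h$ have mean zero.

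First take $(\mathbf b,\phi)=(\mathbf 0,g)$. Since $\widetilde f=g+f_0-\mathbf h'\boldsymbol\delta$, (A.6) and (A.4) give

$$
P_ng^2+\lambda J(g)^2=P_n(\epsilon g)-\boldsymbol\delta'P_n(\mathbf ug)-\lambda J(f_0-\mathbf h'\boldsymbol\delta,g)\le O_P(\sqrt\lambda)\,D\,\|g\|_\lambda .
$$

By (A.2), therefore,

$$
\|g\|_\lambda\le O_P(\sqrt\lambda)\,D,\qquad\text{and so}\qquad J(\widetilde f)\le J(g)+CD\le O_P(1)\,D. \tag{A.7}
$$

Next take $\phi=-\mathbf h'\mathbf b$, so that $\mathbf x'\mathbf b+\phi=\mathbf u'\mathbf b$. As $\mathbf b$ is arbitrary, (A.6) becomes

$$
\Sigma_n\boldsymbol\delta=P_n(\mathbf u\epsilon)-P_n(\mathbf ug)+\lambda\big(J(\widetilde f,h_j)\big)_{j=1}^p .
$$

By (A.4), (A.7) and (R4), each of the last two terms has norm at most $O_P(\lambda\sqrt p)\,D$. Using (A.5) and the definition of $D$, we obtain

$$
\|\boldsymbol\delta\|\le O_P\big(\sqrt{p/n}+\lambda\sqrt p\big)+O_P(\lambda p)\,\|\boldsymbol\delta\| .
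$$

Since $m\ge1$, we have $\lambda=o(n^{-1/2})$. Thus $\lambda\sqrt p=o(\sqrt{p/n})$ and $\lambda p\to0$. The last term can be absorbed into the left side, which proves (2.3).

It follows that $D=1+O_P(p/\sqrt n)=O_P(1)$, so (A.7) gives $\|g\|_2=O_P(\sqrt\lambda)$. Since $P(\mathbf u\mathbf h')=0$, we have $P(\mathbf x\mathbf x')=\Sigma+P(\mathbf h\mathbf h')$, and so $\|\mathbf h'\boldsymbol\delta\|_2\le C\|\boldsymbol\delta\|$ by (R2). Consequently

$$
\|\widetilde f-f_0\|_2\le\|g\|_2+\|\mathbf h'\boldsymbol\delta\|_2=O_P\big(\sqrt\lambda+\sqrt{p/n}\big).
$$

Finally, (R5) gives $\|\widetilde f-f_0\|_2^2=\widetilde\mu^2+\sum_k\|\widetilde f_k-f_{0k}\|_2^2$, and (2.4) follows. □
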